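\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\g}{\mathbf g}
\newcommand{\q}{\mathbf q}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\step}[2]{\medskip\noindent\underline{#1) \textbf{\emph{#2:}}}}
\newcommand{\topic}[1]{\smallskip\underline{\emph{#1:}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Capacity bounds for fixed width treelike neural networks -- an elementary proof}
\author{Claude}
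\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the memory capacity of \emph{treelike committee machines} (TCM) with a generic hidden layer activation. Stojnic \cite{S24} bounded it from above by Random Duality Theory (RDT) and, more sharply, by its \emph{partially lifted} variant (pl RDT). We give a short, self-contained proof of both bounds that needs neither duality nor Gordon's comparison theorem. The main step shows that one Gaussian column lowers the squared distance to an arbitrary set by at most one squared standard normal, in the stochastic order. To prove it, we bound the maximum of a function of one variable by its total variation and compute the expected variation exactly. Induction over the columns and Markov's inequality do the rest. The resulting capacity bound has one free parameter instead of two, is never larger than the pl RDT bound, and comes with an estimate valid in every finite dimension.
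\end{abstract}

\noindent{\bf Index Terms: TCM neural networks; Capacity; Generic activations; Gaussian integral geometry}.

\section{Introduction}

How many random patterns can a neural network store? For one perceptron with $n$ inputs the answer is asymptotically $2n$, by an exact count \cite{Wendel,Cover}. With a hidden layer the constraints on the weights are no longer convex, and upper bounds with good constants have relied on much heavier tools. This paper shows that, for treelike networks, the bounds of \cite{S24} follow from a one-dimensional computation. We first fix the model, and then describe the earlier proofs and our own.

\subsection{Treelike networks -- mathematical basics}

A TCM with $d$ hidden neurons and $n=d\delta$ inputs cuts an input $\x\in\R^n$ into blocks $\x^{(1)},\dots,\x^{(d)}\in\R^\delta$. Neuron $j$ sees only block $j$ and has a weight vector $\z^{(j)}\in\R^\delta$. For an activation $f:\R\to\R$ and output weights $\w\in\R^d$, the network returns
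\[
\sign\Big(\sum_{j=1}^d w_j\,f\big(\langle\x^{(j)},\z^{(j)}\rangle\big)\Big).
\]
It \emph{memorizes} $m$ labeled inputs if some choice of the $\z^{(j)}$ reproduces every label. We let $n\to\infty$ with $m/n\to\alpha$. An upper bound $c(d;f)\le c$ on the $n$-scaled \emph{memory capacity} means that the probability of memorization tends to zero whenever $\alpha>c$.

\subsection{Technical assumptions}

We work with the memorization problem analyzed in \cite[Section 3]{S24}.

\smallskip\noindent\textbf{\emph{Architecture:}} The width $d$, the activation $f$ and the vector $\w$ are fixed and arbitrary. We need no regularity of $f$, and $d$ need not be even. As in \cite{S24}, every $\z^{(j)}$ is a unit vector. For generic $f$ this normalization is part of the model, since rescaling one neuron can change the output.

\smallskip\noindent\textbf{\emph{Data:}} The inputs are independent standard normal vectors and, as in \cite{S24}, all labels equal $1$. Other labels are discussed after Theorem \ref{thm:plain}.

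\subsection{Prior work}

\topic{Counting and replica theory} Mitchison and Durbin \cite{MD} extended the perceptron count to networks of sign neurons. Nonrigorous replica predictions for TCMs appear in \cite{BHS,EKTVZ} for the sign activation, and in \cite{BMZ,ZP} for wide networks with other activations.

\topic{Random duality} Stojnic obtained the plain bound for sign activations in \cite{S23a} by a $d$-fold use of Gordon's min-max comparison \cite{G85,G88}, and the partially lifted bound in \cite{S23b}. Lifting rests on an exponential moment form of that comparison; for a single neuron, see \cite{S13} and \cite[Appendix A.2]{MZZ}. Generic activations are treated in \cite{S24}, whose main result is its Theorem 3. The proof there has four parts. Memorization is written as a min-max problem, the lifted random dual theorem of \cite{S23b} is invoked, a known asymptotic for the exponential moment of a Gaussian norm is inserted, and a square root is removed by taking an optimization outside an expectation. Wide networks are studied by full lifting in \cite{S24b}. The recent matrix form of the Gaussian min-max theorem in \cite{GMH} assumes convexity, which fails here. We know of no earlier proof of \cite[Theorem 3]{S24} that avoids Gaussian comparison.

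\topic{Projections of Gaussian data} Montanari and Zhou \cite{MZ} show that the empirical law of a low-dimensional projection of Gaussian data is close, in Wasserstein distance, to a law of controlled relative entropy. For the negative perceptron they deduce a bound of the same shape as our (\ref{eq:cstar}). It contains an unspecified constant, so it does not give the values of \cite{S24}.

\topic{Integral geometry} The ideas we borrow come from this area. For \emph{convex cones}, estimates like Lemma \ref{lem:block} follow from the conic Crofton formula \cite{ALMT} and the Gaussian Steiner formula \cite[Proposition 3.3]{MT}. For general sets, that lemma is a relative of Gordon's escape theorem \cite{G88} and of Gromov's waist inequality \cite{Gromov}. Our proof is modeled on the observation behind Cauchy's projection formula: a line that meets a bounded set must enter and leave it, whether or not the set is convex. Bounding the maximum of a random function through its crossings, or its variation, is Rice's method \cite{Rice}. The independence of position and velocity along a Gaussian rotation is the device of Maurey and Pisier \cite{Pisier}. None of these results is used as a black box.

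\subsection{Contributions}

\underline{\emph{A summary of the results:}} \textbf{\emph{(i)}} We bound the probability of memorization by a lower tail of a sum of independent variables, divided by a chi-square factor (Theorem \ref{thm:plain}). The plain RDT bound then follows from the law of large numbers. \textbf{\emph{(ii)}} Markov's inequality, applied to the same tail, gives a one-parameter capacity bound (Theorem \ref{thm:exp}). \textbf{\emph{(iii)}} One substitution shows that this bound implies the pl RDT theorem of \cite{S24} for every $f$, $\w$ and $d$ (Theorem \ref{thm:lift}).

None of the four parts of the earlier proof is needed. Besides calculus and basic probability, we use only the almost everywhere differentiability of Lipschitz functions. Our subject is upper bounds, so we do not revisit the matching lower bound for linear activations or the numerical work for $d>2$ in \cite{S24}.

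\section{Geometric description of network data processing}

Let the inputs be the rows of $X=[X^{(1)},\dots,X^{(d)}]$, where $X^{(j)}\in\R^{m\times\delta}$. For a closed set $\cS\subseteq\R^{m\times d}$, put
\[
p(\cS)\triangleq\PP\Big(\big[X^{(1)}\z^{(1)},\dots,X^{(d)}\z^{(d)}\big]\in\cS\ \text{ for some unit vectors }\z^{(1)},\dots,\z^{(d)}\Big).
\]
Row $i$ of the matrix in this event lists the hidden layer pre-activations of input $i$. Let $K$ be the closure of $\{\q\in\R^d:\sum_j w_jf(q_j)\ge0\}$, and let $K^m$ be the set of matrices with all rows in $K$. Under any convention for $\sign(0)$,
\[
\PP(\text{the network memorizes the data})\le p(K^m).
\]
We assume $K\neq\emptyset$, since otherwise nothing is memorized. The activation enters only through
\begin{equation}\label{eq:zeta}
\zeta(\g)\triangleq\dist(\g,K)^2\qquad\text{and}\qquad L(t)\triangleq\E\,e^{-t\zeta(\g)/2},\qquad \g\sim N(0,I_d).
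\end{equation}
The function $\zeta$ is the $z_i(\g;\mathbf f^{(2)})$ of \cite{S24}. It grows at most quadratically, so $\E\zeta<\infty$. All norms and distances below are Euclidean, $\varphi$ is the standard normal density, and $\chi^2_\delta$ is a chi-square variable with $\delta$ degrees of freedom.

\section{Column by column capacity analysis}

We compare $p(\cS)$ with the probability that a single Gaussian matrix lies near $\cS$. There are three steps.

\begin{center}
\fbox{\ 1) \emph{Handling one column}\qquad 2) \emph{Handling one neuron}\qquad 3) \emph{Handling the hidden layer}\ }
\end{center}

\step{1}{Handling one column} For a nonempty $S\subseteq\R^m$ and $\vv\in\R^m$, define
\[
S[\vv]\triangleq\bigcup_{u\in\R}\big(\sqrt{1+u^2}\,S-u\vv\big).
\]
Thus $\x\in S[\vv]$ if and only if $(\x+u\vv)/\sqrt{1+u^2}\in S$ for some $u$.

\begin{lemma}[One column]\label{lem:col}
Let $\g,\vv\in\R^m$ and $\xi\in\R$ be independent and standard normal. For every nonempty $S\subseteq\R^m$ and every $a\in\R$,
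\begin{equation}\label{eq:col}
\PP\big(\dist(\g,S[\vv])^2+\xi^2<a\big)\le\PP\big(\dist(\g,S)^2<a\big).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $a>0$. Let $D=\dist(\cdot,S)$ and $h(x)=\PP(x+\xi^2<a)$. The function $h$ is continuous and nonincreasing. It vanishes for $x\ge a$, where we set $h'=0$, and for $x<a$ it has $|h'(x)|=\varphi(\sqrt{a-x})/\sqrt{a-x}$. Put
\[
\g_u=\frac{\g+u\vv}{\sqrt{1+u^2}},\qquad \vv_u=\frac{\vv-u\g}{\sqrt{1+u^2}},\qquad F(u)=h\big((1+u^2)D(\g_u)^2\big).
\]
For each $u$, the vectors $\g_u$ and $\vv_u$ are independent and standard normal, and $\frac{d}{du}\g_u=\vv_u/(1+u^2)$. Since $\dist(\g,S[\vv])^2=\inf_u(1+u^2)D(\g_u)^2$, the left side of (\ref{eq:col}) equals $\E\sup_uF(u)$.

\smallskip\noindent\textbf{\emph{(i) Bounding the maximum by the variation.}} The function $F\ge0$ is continuous, and it is locally Lipschitz where it is positive. Set $F'=0$ where $F=0$. From any point of $[-U,U]$, integrate $F'$ to the left and to the right, stopping at $\pm U$ or at the first zero of $F$. This gives
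\[
2\sup_{|u|\le U}F(u)\le F(-U)+F(U)+\int_\R|F'(u)|\,du.
\]
As $U\to\infty$, we have $\E F(\pm U)=\E\,h((1+U^2)D(\g)^2)\to h(0)\,\PP(D(\g)=0)$. Hence
\begin{equation}\label{eq:tv}
\E\sup_uF(u)\le\PP(D(\g)=0)+\frac12\int_\R\E|F'(u)|\,du.
\end{equation}

\noindent\textbf{\emph{(ii) Computing the expected variation.}} Being $1$-Lipschitz, $D$ is differentiable almost everywhere. At such points $\|\nabla D\|=1$ if $D>0$, because $D$ decreases at unit rate toward a nearest point of $\overline S$. For fixed $u$, almost surely,
\[
\frac{d}{du}\big[(1+u^2)D(\g_u)^2\big]=2D(\g_u)\big(uD(\g_u)+\langle\nabla D(\g_u),\vv_u\rangle\big).
\]
Given $\g_u$ with $D(\g_u)>0$, the inner product is standard normal. Therefore
\[
\tfrac12\E|F'(u)|=\E\,k(u,D(\g)),\qquad\text{where}\quad k(u,r)=r\,\big|h'\big((1+u^2)r^2\big)\big|\;\E|ur+\xi|.
\]
The function $k(\cdot,r)$ vanishes unless $0<r^2<a$. In that case let $\rho=\sqrt{a-r^2}$. Only $|ur|<\rho$ contributes, and the substitution $ur=\rho\cos\beta$ gives
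\[
\int_\R k(u,r)\,du=\int_0^\pi\varphi(\rho\sin\beta)\,\E|\rho\cos\beta+\xi|\,d\beta
=\int_0^\pi\!\!\int_\R\frac{e^{-(\lambda^2-2\lambda\rho\cos\beta+\rho^2)/2}}{2\pi}\,|\lambda|\,d\lambda\,d\beta=1.
\]
Indeed, the double integral is the total mass of the planar Gaussian $N((\rho,0),I_2)$ in the polar coordinates $(\lambda\cos\beta,\lambda\sin\beta)$. So the right side of (\ref{eq:tv}) is $\PP(D(\g)=0)+\PP(0<D(\g)^2<a)$, which proves (\ref{eq:col}).
\end{proof}

\step{2}{Handling one neuron} We apply Lemma \ref{lem:col} to each column of a block. If some unit combination of the columns lies in an open set $S$, then these applications enlarge $S$ to the whole space.

\begin{lemma}[One neuron]\label{lem:block}
Let $A\in\R^{m\times\delta}$ and $\g\in\R^m$ have iid standard normal entries. For every open $S\subseteq\R^m$ and every $a>0$,
\begin{equation}\label{eq:block}
\PP(\chi_\delta^2<a)\;\PP\big(A\z\in S\text{ for some unit }\z\big)\le\PP\big(\|\g-\q\|^2<a\text{ for some }\q\in S\big).
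\end{equation}
\end{lemma}

\begin{proof}
We may assume $S\ne\emptyset$. Take $A$, $\g$ and standard normals $\xi_1,\dots,\xi_\delta$ to be independent, and let $\vv_1,\dots,\vv_\delta$ be the columns of $A$. Set $S_0=S$, $S_i=S_{i-1}[\vv_i]$ and
\[
P_i=\PP\big(\dist(\g,S_i)^2+\xi_1^2+\dots+\xi_i^2<a\big).
\]
Lemma \ref{lem:col}, applied conditionally on $(\vv_l,\xi_l)_{l<i}$, gives $P_i\le P_{i-1}$. Thus $P_\delta\le P_0$, and $P_0$ is the right side of (\ref{eq:block}). Next, by induction on $i$,
\[
S_i=\bigcup_{\uu\in\R^i}\Big(\sqrt{1+\|\uu\|^2}\,S-\sum_{l\le i}u_l\vv_l\Big).
\]
For the inductive step, note that $(\uu,u)\mapsto\uu'=(\sqrt{1+u^2}\,\uu,u)$ maps $\R^{i-1}\times\R$ onto $\R^i$, and that $1+\|\uu'\|^2=(1+u^2)(1+\|\uu\|^2)$.

Suppose that $A\z\in S$ with $\|\z\|=1$. For any $\x\in\R^m$, the point $(\x+\lambda A\z)/\sqrt{1+\lambda^2}$ tends to $A\z$ as $\lambda\to\infty$, so it lies in $S$ for large $\lambda$. Taking $\uu=\lambda\z$ shows that $\x\in S_\delta$. Hence $S_\delta=\R^m$ on this event, and $P_\delta$ is at least the left side of (\ref{eq:block}).
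\end{proof}

\step{3}{Handling the hidden layer} The blocks $X^{(j)}$ are independent, and Lemma \ref{lem:block} holds for every open set. We can therefore replace the blocks one at a time. Write $Q_j$ for column $j$ of a matrix $Q$.

\begin{lemma}[Hidden layer]\label{lem:layer}
Let $G\in\R^{m\times d}$ have iid standard normal entries. For every closed $\cS\subseteq\R^{m\times d}$ and every $a>0$,
\begin{equation}\label{eq:layer}
\PP(\chi_\delta^2<a)^d\;p(\cS)\le\PP\Big(\max_j\|G_j-Q_j\|^2\le a\text{ for some }Q\in\cS\Big).
\end{equation}
\end{lemma}

\begin{proof}
Take $G$ independent of $X$, and let $\cS^\epsilon$ be the open $\epsilon$-neighborhood of $\cS$. For $0\le j\le d$, let $B_j$ be the event that some $Q\in\cS^\epsilon$ satisfies
\[
\|G_l-Q_l\|^2<a\quad(l\le j),\qquad Q_l\in\{X^{(l)}\z:\|\z\|=1\}\quad(l>j).
\]
For $j\ge1$, condition on $(G_l)_{l<j}$ and $(X^{(l)})_{l>j}$. Let $S$ be the set of $j$-th columns of those $Q\in\cS^\epsilon$ that meet these requirements for all $l\ne j$. This set is open. The event $B_{j-1}$ says that $X^{(j)}\z\in S$ for some unit $\z$, and $B_j$ says that $\|G_j-\q\|^2<a$ for some $\q\in S$. By Lemma \ref{lem:block},
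\[
\PP(\chi_\delta^2<a)\,\PP(B_{j-1})\le\PP(B_j).
\]
Since $p(\cS)\le\PP(B_0)$, the left side of (\ref{eq:layer}) is at most $\PP(B_d)$. As $\epsilon\downarrow0$ the events $B_d$ decrease, and by compactness their intersection lies in the event on the right of (\ref{eq:layer}).
\end{proof}

\begin{theorem}[Memorization probability and the plain bound]\label{thm:plain}
Let $\g_1,\dots,\g_m$ be iid $N(0,I_d)$. For every $\tau>0$,
\begin{equation}\label{eq:master}
\boxed{\ \PP(\chi_\delta^2<\tau\delta)^d\;p(K^m)\le\PP\Big(\sum_{i=1}^m\zeta(\g_i)\le\tau n\Big).\ }
\end{equation}
In particular, $c(d;f)\le\hat c(d;f)\triangleq1/\E\zeta$, which is the plain RDT bound of \cite{S24}.
\end{theorem}

\begin{proof}
Use Lemma \ref{lem:layer} with $\cS=K^m$ and $a=\tau\delta$, and let $\g_i$ be the rows of $G$. On the event on the right of (\ref{eq:layer}), $\sum_i\zeta(\g_i)\le\|G-Q\|_F^2\le da=\tau n$. This proves (\ref{eq:master}). If $\alpha\E\zeta>1$, choose $1<\tau<\alpha\E\zeta$. By the law of large numbers, the chi-square probability tends to $1$ and the right side tends to $0$.
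\end{proof}

A label $-1$ replaces $K$, in the corresponding row, by the closure of $\{\q:\sum_jw_jf(q_j)\le0\}$. If $f$ is odd, or if $\w=(-\one,\one)$ with halves of equal length, this set is an orthogonal image of $K$. The law of the squared distance is then unchanged, so in these cases all our bounds hold for any fixed labels.

\section{The partially lifted bound}

To go below $\hat c(d;f)$ we take $\tau<1$ in (\ref{eq:master}). The chi-square factor is now exponentially small, and we compare its exponent with that of the right side.

\begin{theorem}[One-parameter capacity bound]\label{thm:exp}
There is an absolute constant $C$ such that, for all $m,d,\delta\ge1$ and $t>0$,
\begin{equation}\label{eq:exp}
p(K^m)\le e^{C\sqrt{nd}}\,(1+t)^{n/2}\,L(t)^m.
\end{equation}
Consequently, the probability of memorization is exponentially small in $n$ whenever $\alpha$ exceeds
\begin{equation}\label{eq:cstar}
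\boxed{\ c_*(d;f)\triangleq\inf_{t>0}\frac{\log(1+t)}{-2\log L(t)}.\ }
\end{equation}
Here a ratio with zero denominator is $+\infty$.
\end{theorem}

\begin{proof}
Take $\tau=1/(1+t)$, so that $t\tau=1-\tau$. By Markov's inequality, the right side of (\ref{eq:master}) is at most $e^{(1-\tau)n/2}L(t)^m$. On the left, rescaling the Gaussian integral by $\sqrt\tau$ gives
\[
\PP(\chi_\delta^2<\tau\delta)=\tau^{\delta/2}\,\E\big[e^{(1-\tau)\chi^2_\delta/2}\,1_{\{\chi_\delta^2<\delta\}}\big]\ge b\,\tau^{\delta/2}e^{(1-\tau)\delta/2-\sqrt\delta/2},
\]
where $b=\inf_{\delta\ge1}\PP(\delta-\sqrt\delta<\chi_\delta^2<\delta)$ is positive by the central limit theorem. Raise this to the power $d$ and divide. The factors $e^{(1-\tau)n/2}$ cancel, and since $d\le d\sqrt\delta=\sqrt{nd}$ we get (\ref{eq:exp}) with $C=\frac12+\log\frac1b$. If $\alpha>c_*(d;f)$, then $\frac12\log(1+t)+\alpha\log L(t)<0$ for some $t$, and (\ref{eq:exp}) decays exponentially.
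\end{proof}

Letting $t\downarrow0$ in (\ref{eq:cstar}) shows that $c_*\le\hat c$. We now state the pl RDT bound in the notation of \cite{S24}. For $c_3,\gamma>0$, let
\begin{gather*}
I_Q=\E\,e^{-\frac{c_3}{4\gamma}\zeta(\g)},\qquad \gamma_{sph}=\frac{c_3+\sqrt{c_3^2+4}}4,\qquad I_{sph}=\gamma_{sph}-\frac1{2c_3}\log\Big(1-\frac{c_3}{2\gamma_{sph}}\Big),\\
\Psi(\alpha,c_3,\gamma)=\frac{c_3}2+\gamma-\frac\alpha{c_3}\log I_Q-I_{sph},\qquad
\bar\phi_0(\alpha)=\max_{c_3>0}\min_{\gamma>0}\Psi(\alpha,c_3,\gamma).
\end{gather*}
The number $\bar c(d;f)$ is defined there by $\bar\phi_0(\bar c(d;f))=0$. When the extrema are not attained, we read them as a supremum and an infimum, and $\bar c(d;f)$ as the threshold $\inf\{\alpha:\bar\phi_0(\alpha)>0\}$. The proof covers both cases.

\begin{theorem}[The pl RDT bound, {\cite[Theorem 3]{S24}}]\label{thm:lift}
For every $d$, $f$ and $\w$,
\[
\boxed{\ c(d;f)\le c_*(d;f)\le\bar c(d;f).\ }
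\]
Thus, if $\alpha>\bar c(d;f)$, the network fails to memorize the data with probability tending to one.
\end{theorem}

\begin{proof}
The first inequality is Theorem \ref{thm:exp}. For the second, fix $c_3>0$ and put $s=2\gamma_{sph}>1$. Then $c_3=s-1/s$, so $1-c_3/s=s^{-2}$ and $I_{sph}=s/2+(\log s)/c_3$. Choose $\gamma=1/(2s)$ and $t=s^2-1$. Then $c_3/(4\gamma)=t/2$ and $c_3/2+\gamma=s/2$, whence
\[
\Psi\Big(\alpha,c_3,\frac1{2s}\Big)=-\frac1{c_3}\Big(\frac12\log(1+t)+\alpha\log L(t)\Big).
\]
So if $\inf_\gamma\Psi(\alpha,c_3,\gamma)\ge0$ for some $c_3>0$, then $\alpha\ge c_*(d;f)$. This applies to any root of $\bar\phi_0$ at which the maximum is attained, and to any $\alpha$ with $\bar\phi_0(\alpha)>0$. In both cases $\bar c(d;f)\ge c_*(d;f)$.
\end{proof}

\subsection{Specialization to particular activations}

The upper bounds of \cite{S24} for individual activations follow by inserting the appropriate $\zeta$. We record the explicit cases as a check. For the quadratic and ReLU activations, $d$ is even and $\w=(-\one,\one)$.

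\subsubsection{Linear activation -- $f(x)=x$}

For $\w\ne0$ the set $K$ is a half-space through the origin. Hence $\E\zeta=1/2$ and $\hat c=2$ for every $d$.

\subsubsection{Quadratic activation -- $f(x)=x^2$}

Split each vector in $\R^d$ into halves, so that $K=\{\q:\|\q'\|\le\|\q''\|\}$. Among the points with given $\|\q'\|$ and $\|\q''\|$, the one closest to $\g$ is obtained by rescaling $\g'$ and $\g''$. Projecting the pair of norms onto a half-plane then gives the formula of \cite{S24},
\[
\zeta(\g)=\tfrac12\max\big(\|\g'\|-\|\g''\|,0\big)^2.
\]
For $d=2$, the complement of $K$ consists of $N=2$ wedges of half-angle $\theta=\pi/4$. Inside a wedge, $\zeta=\|\g\|^2\sin^2\beta$, where $\beta$ is the angle to the nearer edge. Integrating first over $\|\g\|$ and then over $\beta\in(0,\theta)$, with $s=\sqrt{1+t}$, we find
\begin{equation}\label{eq:wedge}
\E\zeta=\frac N\pi(\theta-\sin\theta\cos\theta),\qquad L(t)=1-\frac{N\theta}\pi+\frac{N\arctan(s\tan\theta)}{\pi s}.
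\end{equation}
Thus $\hat c=2\pi/(\pi-2)\approx5.504$, slightly above the numerical value $5.498$ reported in \cite{S24}. The choice $t=15$ recovers the lifted value given there:
\[
c(2;\mathrm{quad})\le\frac{\log4}{-\log\big(\frac12+\frac{\arctan4}{2\pi}\big)}<4.065.
\]

\subsubsection{ReLU activation -- $f(x)=\max(x,0)$}

For $d=2$, the complement of $K$ is the single wedge $\{q_1>\max(q_2,0)\}$, of half-angle $3\pi/8$. By (\ref{eq:wedge}), $\hat c=8\pi/(3\pi-2\sqrt2)\approx3.810$, in agreement with \cite{S24}.

\section{Conclusion}

The plain and the partially lifted capacity bounds for treelike networks both come from inequality (\ref{eq:master}). The first uses it near $\tau=1$, and the second optimizes over $\tau<1$. The inequality itself is Lemma \ref{lem:col} applied once for each of the $n$ weights.

Two questions remain. Our argument uses the independence of the blocks, so it does not apply as it stands to fully connected networks. We also do not know whether a refinement of it can reach the smaller values that full lifting gives for wide networks \cite{S24b}.

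\end{document}
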